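# REDUCTIONS: THE LIMITS OF COMPATIBLE VOTES IN THE NORMAL MODEL

Claude

*Autonomous unpublished manuscript*

## CONTENTS

1–INTRODUCTION.

2–ORDERS AND REDUCTIONS. 2.1 Definitions. 2.2 Quadratic orders. 2.3 The entire parameter of an order.

3–CLASSIFICATION OF THE ORDERS. 3.1 Unbounded parameter. 3.2 Bounded parameter. 3.3 Compatible votes. 3.4 Examples.

4–CHOICE OF A SUB-σ-FIELD. 4.1 Deterministic reductions. 4.2 Bounded acceptance regions.

5–NUMBER OF OBSERVATIONS. 5.1 A construction. 5.2 A matching lower bound.

ANNEX I. ANNEX II. BIBLIOGRAPHY.

## 1–INTRODUCTION.

A one-sided question about a real parameter is the easy case of inference, and it is tempting to bring other questions back to it. Morel's theory of experts [Mor.] shows what is gained. In a model with monotone likelihood ratio, the experts vote on each one-sided hypothesis, and their vote at the boundary is a mid-p-value. Under limit conditions these votes are compatible: they are the values of a single probability on the parameter space.

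Two-sided hypotheses usually have only trivial experts, and one of Morel's remedies is to forget part of the observation. In the model $N(\theta,1)$, keeping only $|X-\theta_0|$ turns the intervals centred at $\theta_0$ into the one-sided hypotheses of a new model with monotone likelihood ratio. He reduces the analysis of variance in a similar way, and leaves open the general choice of the sub-σ-field ([Mor.], 5.3). We determine how far this remedy goes in the normal model with known covariance, in every dimension.

We order the parameter space in an arbitrary way, which amounts to choosing a nested family of hypotheses. We ask for a statistic, possibly randomized, whose law increases along the order. Suppose that the order lacks a greatest or a least class, as it does whenever the hypotheses are bounded. Then **compatible votes exist exactly when the order is given by a linear form or, up to sign, by a positive semidefinite quadratic form about some centre**. No regularity is assumed of the order or of the statistic. For any other such order, the votes lose mass at the missing end, and the supremum of the expected loss is $1/2$, the largest possible value (section 3).

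Sub-σ-fields are more restrictive. Among the orders just found, a non-randomized function of the sample mean can only treat linear forms and distances to affine subspaces. Without any compatibility assumption, such a statistic must be radial if it takes infinitely many values and has one bounded, non-negligible acceptance region (section 4).

The obstruction can be measured. If a non-quadratic order can be treated at all, it has a bounded parameter for which every power function that respects the order is Lipschitz, with constant $O(n^2)$ for $n$ observations. The exponent is sharp. Consider the failure probability $p=1-\Phi(\theta_1)\Phi(\theta_2)$ of two components in series. To separate $p\le\varepsilon$ from $p\ge2\varepsilon$ by a test whose power depends only on $p$, **the number of observations needed is exactly of order $\varepsilon^{-1/2}$** (section 5). Counting failures needs order $1/\varepsilon$, while an unconstrained test needs only $O(\log(1/\varepsilon))$.

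The closest earlier work concerns Linnik's verifiable functions, those through which some non-constant power function factors [Lin.]. Palamodov studied them by passing to complex parameters, for polynomials in [Pal.1] and for analytic functions of a normal mean and variance in [Pal.2]. As we recall [Pal.1], only linear and semidefinite quadratic forms survive in the polynomial case. We could not check its text, so we prove that step in full (parts II and III of Proposition 3.1.1) and claim no novelty for it. To our knowledge, the passage to arbitrary orders, the loss of $1/2$, the results on sub-σ-fields and the sharp rate are new.

Compatible votes are now studied as confidence distributions [SinX]. Their difficulties with nonlinear functions of a vector parameter are well documented for joint distributions ([VerM], [Mar.]). Our bounds apply even when the statistic is designed for the one function of interest. They concern nested families of hypotheses, and say nothing about making one isolated pair of hypotheses stable.

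## 2–ORDERS AND REDUCTIONS.

### 2.1 DEFINITIONS.

Let $X$ be the mean of $n$ independent $N(\theta,I_d)$ vectors, with $\theta\in\mathbb R^d$ and $d\ge1$. The letter $N$ denotes a standard normal vector. A test is a measurable $f:\mathbb R^d\to[0,1]$, and its power function is $u(\theta)=E_\theta f(X)$. The power function determines $f$ almost everywhere. It extends to an entire function on $\mathbb C^d$:
$$u(x+iy)=E\big[f(x+N/\sqrt n)\,e^{\,i\sqrt n\,y\cdot N+n|y|^2/2}\big].\tag1$$
Consequently
$$|u(x+iy)|\le e^{n|y|^2/2},\qquad |\nabla u|\le\sqrt n\ \text{ on }\mathbb R^d.\tag2$$

By an *order* we mean a total preorder $\preceq$ on $\mathbb R^d$ with at least two classes. Its hypotheses are the sets $H_\theta=\{\theta':\theta'\preceq\theta\}$. A function $\psi$ *defines* the order if $\theta\preceq\theta'$ is equivalent to $\psi(\theta)\le\psi(\theta')$. A test, or its power function, is *adapted* if the power is constant on each class.

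**Definition 2.1.1**

> A *reduction* for $\preceq$ is a real random variable $W$, generated from $X$ by a Markov kernel, whose laws $R_\theta$ satisfy: $\theta\preceq\theta'$ if and only if $R_\theta$ is stochastically smaller than or equal to $R_{\theta'}$. It is *deterministic* if $W$ is a function of $X$. The order is *reducible* if it has a reduction for some $n$.

A monotone likelihood ratio implies stochastic ordering [Leh.], so this covers the reduced models to which section 5 of [Mor.] applies. By sufficiency, it also covers statistics of the whole sample. Every test based on a reduction is adapted.

An order is reducible if and only if a power function defines it. Indeed, given $W$, the function $E_\theta\Phi(W)$ defines the order. Conversely, the outcome of a test is a Bernoulli reduction for the order that its power defines.

**Definition 2.1.2**

> Put $G_\theta(w)=P_\theta(W<w)+\frac12P_\theta(W=w)$. When $W=w$, the *vote* for $H_\theta$ is $1-G_\theta(w)$. The votes are *compatible* if, almost surely under every parameter value:
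>
> i) $\inf_\theta G_\theta(W)=0$ when the order has no greatest class;
>
> ii) $\sup_\theta G_\theta(W)=1$ when it has no least class.

When $W$ is Morel's essential statistic, these are his votes and the limit conditions of his Proposition 5.2.3. His continuity conditions hold automatically here, by Proposition 2.3.1. Comparing $W$ with an independent copy gives the neutrality relation $E_\theta G_\theta(W)=\frac12$.

### 2.2 QUADRATIC ORDERS.

**Definition 2.2.1**

> An order is *quadratic* if it is defined by a non-zero linear form, or by $q$ or $-q$, where $q(\theta)=(\theta-\theta_0)^{\mathsf T}A(\theta-\theta_0)$ and $A\ne0$ is positive semidefinite.

**Proposition 2.2.1**

> For every $n$, a quadratic order has a reduction with monotone likelihood ratio and compatible votes.

**Proof**

For the form $a\cdot\theta$, take $W=a\cdot X$. For $q$, an isometry and a positive factor bring us to $q=\sum_{i\le r}a_i\theta_i^2$ with $0<a_i\le1$. With $N$ independent of $X$, put
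$$W=\sum_{i\le r}\big(\sqrt{na_i}\,X_i+\sqrt{1-a_i}\,N_i\big)^2 .$$
Its law is noncentral $\chi^2_r$ with parameter $nq(\theta)$. This family has monotone likelihood ratio [Leh.] and escapes to infinity with $q$. There is a least class, namely $q=0$. For $-q$, take $-W$. ∎

### 2.3 THE ENTIRE PARAMETER OF AN ORDER.

We first show that a single parameter serves for all tests and all sample sizes.

**Proposition 2.3.1**

> Every reducible order is defined by an entire function $\psi$ on $\mathbb C^d$, real on $\mathbb R^d$ and zero at $0$, with the following property. For every $n$, every adapted power function has the form $g\circ\psi$ with $g$ entire on $\mathbb C$.

**Proof**

Let $u_0$ be a power function defining the order. Let $\mathcal T$ be the set of pairs $(n,u)$ in which $u$ is an adapted power function for $n$ observations. Put
$$U(z)=\big(e^{-n^2}u(z)\big)_{(n,u)\in\mathcal T}.$$
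By (2), the coordinates are bounded by $e^{|y|^4/16}$ at $z=x+iy$. Hence $U$ is an entire map into $\ell^\infty(\mathcal T)$, and $U(\bar z)=\overline{U(z)}$.

Each adapted $u$ is constant on the real level sets of $u_0$. Therefore $\partial_iu_0\,\partial_ju=\partial_ju_0\,\partial_iu$ on $\mathbb R^d$, and so on $\mathbb C^d$. Lemma 1 of Annex I gives $U=\Gamma\circ\psi$, where $\psi$ is entire, real on $\mathbb R^d$ and zero at $0$, and $\Gamma$ is entire and locally injective. In particular $u_0=g_0\circ\psi$ with $g_0$ entire.

Let $I$ be the interval $\psi(\mathbb R^d)$. For $s,s'\in I$, the equality $g_0(s)=g_0(s')$ implies $\Gamma(s)=\Gamma(s')$. If $g_0$ were not injective on $I$, it would have a local extremum inside $I$, and $\Gamma$ would not be injective near that point. So $g_0$ is strictly monotone on $I$, and $\psi$ or $-\psi$ defines the order. ∎

We keep the notations $\psi$, $g_0$ and $I$. Write $M_F(r)=\max_{|z|\le r}|F(z)|$. Apply Pólya's inequality (Annex II, C) on the complex line through $0$ and a point where $M_\psi(r/2)$ is attained. By (2), every adapted power function $g\circ\psi$ satisfies
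$$M_g\big(\kappa M_\psi(r/2)\big)\le e^{nr^2/2}\qquad(r>0),\tag3$$
where $\kappa>0$ is an absolute constant.

## 3–CLASSIFICATION OF THE ORDERS.

### 3.1 UNBOUNDED PARAMETER.

**Proposition 3.1.1**

> If $I$ is unbounded, the order is quadratic.

**Proof**

Put $g=g_0$. This entire function is non-constant and bounded on $I$, which contains a half-line.

*I — $\psi$ is a polynomial of degree at most 4.*

By Annex II, B, we have $\log M_g(\rho)\ge\rho^{9/20}$ for all large $\rho$. Inequality (3) then gives $M_\psi(r)=O(r^{40/9})$, and $40/9<5$.

*II — The degree is neither 3 nor 4.*

Choose a real unit vector $e$ such that $h(t)=\psi(te)$ has the same degree as $\psi$. For this part we may multiply $\psi$ by a non-zero real constant, so we take $h$ monic. By (2),
$$|g(h(t))|\le e^{n(\operatorname{Im}t)^2/2}.$$

If the degree is 3, then $I=\mathbb R$ and $\log M_g(\rho)=O(\rho^{2/3})$. The Phragmén–Lindelöf principle bounds $g$ in both half-planes. So $g$ is constant, a contradiction.

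Suppose the degree is 4. Apply Rouché's theorem on the circle $|t-\tau|=C$, with $C$ a large constant. It shows that for large $|\tau|$ the equation $h(t)=\tau^4$ has a root within distance $C$ of $\tau$. Hence $|g(\tau^4)|\le C'e^{n(\operatorname{Im}\tau)^2}$ for all $\tau$.

For $\zeta=\tau^2$ we have $2(\operatorname{Im}\tau)^2=|\zeta|-\operatorname{Re}\zeta$. Lemma 2 of Annex II, applied to $g(\zeta^2)$, again makes $g$ constant.

*III — The case of degree 2.*

Write $\psi=\theta^{\mathsf T}A\theta+2b\cdot\theta$, with $A\ne0$ diagonal after a rotation. By (2),
$$|g'(c)|\,\sup_{\psi(\theta)=c}|\nabla\psi(\theta)|\le\sqrt n\qquad(c\in I).$$
If $A_{11}>0>A_{22}$, we can let $\theta_1\to\infty$ and solve $\psi=c$ for $\theta_2$. The same is possible if $A_{11}\ne0$, $A_{22}=0$ and $b_2\ne0$. In both cases the gradient is unbounded on every level set, which forces $g'=0$.

So $A$ is semidefinite and $b$ lies in its range. Thus $\psi=\pm q+\text{constant}$. The remaining case, degree 1, gives a linear form. ∎

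### 3.2 BOUNDED PARAMETER.

**Proposition 3.2.1**

> If a reducible order is not quadratic, then $\psi$ is bounded on $\mathbb R^d$. There is a constant $C$ such that, for every $n$, every adapted power function satisfies
> $$|u(\theta)-u(\theta')|\le Cn^2\,|\psi(\theta)-\psi(\theta')|\qquad(\theta,\theta'\in\mathbb R^d).$$

**Proof**

By Proposition 3.1.1, the closure $J=[a,b]$ of $I$ is compact. Let $V_J$ be its Green function (Annex II, D). Fix $r$ so large that the disc of radius $\kappa M_\psi(r/2)$ about $0$ contains the ellipse $\{V_J\le1\}$. This choice depends neither on $n$ nor on $u$.

Write $u=g\circ\psi$. We have $\log|g|\le0$ on $J$, and $\log|g|\le nr^2/2$ on the ellipse by (3). The maximum principle gives
$$\log|g|\le\tfrac12nr^2\,V_J\quad\text{on }\{V_J\le1\}.$$
So $|g|\le e^{r^2/2}$ on $\{V_J\le1/n\}$. This set contains every point within distance $(b-a)/(4n^2)$ of $J$, because $\cosh(1/n)\ge1+1/(2n^2)$. Cauchy's inequality now gives $|g'|\le4e^{r^2/2}n^2/(b-a)$ on $J$. ∎

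### 3.3 COMPATIBLE VOTES.

Suppose that there is no greatest class. The hypotheses $H_\theta$ then increase to the whole space, but their votes increase only to $1-m(w)$, where $m(w)=\inf_\theta G_\theta(w)$. We call $m$ the *lost mass*. Neutrality gives $E_\theta m(W)\le\frac12$.

**Proposition 3.3.1**

> a) Let $W$ be any reduction of a non-quadratic order. If there is no greatest class, then
> $$\sup_\theta E_\theta\,m(W)=\tfrac12 .$$
> If there is no least class, the same holds with $m(w)=1-\sup_\theta G_\theta(w)$.
>
> b) An order has a reduction with compatible votes if and only if it is quadratic, or is defined by a power function that attains both its supremum and its infimum.

**Proof**

a) Choose $\theta_k$ with $\psi(\theta_k)\uparrow\sup I<\infty$. Apply Proposition 3.2.1 to all the tests $P(W\in B\mid X=\cdot)$. It shows that $(R_{\theta_k})$ is a Cauchy sequence in total variation. Let $R^*$ be its limit and $G^*$ the mid-distribution function of $R^*$.

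Since $\sup I$ is not attained, every $\theta$ precedes some $\theta_k$. Hence $m=\lim G_{\theta_k}=G^*$, and
$$E_{\theta_k}m(W)=\int G^*\,dR_{\theta_k}\longrightarrow\int G^*\,dR^*=\tfrac12 .$$
For the other end, reverse the order and replace $W$ by $-W$.

b) By a), a non-quadratic order with compatible votes has a greatest and a least class. Any power function defining it therefore attains both bounds.

Conversely, quadratic orders are covered by Proposition 2.2.1. If a defining power function attains both bounds, Definition 2.1.2 imposes nothing, and the Bernoulli reduction is suitable. ∎

In particular, if all the hypotheses are bounded, compatible votes exist only when they are concentric homothetic ellipsoids. On the line, this leaves only Morel's intervals with a common centre.

### 3.4 EXAMPLES.

EXAMPLE 1: periodic orders.

Let $T$ be a non-constant real trigonometric polynomial, periodic in each coordinate. For small $\delta>0$, the function $\frac12+\delta T$ is a power function, and it attains its bounds. So the second alternative in Proposition 3.3.1 b) does occur. Such polynomials approximate any continuous function on a compact set, so the rigidity above depends on the behaviour of the order at infinity.

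EXAMPLE 2: analysis of variance.

Let the variance $\sigma^2$ be unknown, and let the order bear on the effect size $\theta/\sigma$. A reduction in this model gives one in ours, with the same laws, when we fix $\sigma=1$. Hence the necessary condition of Proposition 3.3.1 holds for effect sizes as well.

EXAMPLE 3: Poisson counts.

Let $X_1,\dots,X_d$ be independent Poisson variables with means $n\lambda_i$, where $\lambda\in[0,\infty)^d$. Propositions 2.3.1, 3.2.1 and 3.3.1 remain true if "quadratic" is replaced by "defined by $\pm a\cdot\lambda$, with $a\ne0$ and all $a_i\ge0$".

These orders have compatible votes: normalize $a_i\le1$, keep each event of type $i$ with probability $a_i$, and count the events kept.

For the converse, the power functions are entire and satisfy
$$|u(z)|\le\exp\Big(n\sum_i(|z_i|-\operatorname{Re}z_i)\Big).$$
The right side of (3) becomes $e^{2n\sqrt d\,r}$, and only the proof of Proposition 3.1.1 needs new arguments. Part I now gives degree at most 2.

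If the degree is 2, choose a direction $e$ with positive coordinates along which it is 2, and normalize $\psi(te)=(t+\beta)^2-\beta^2$. Lemma 2, applied to $g(\zeta^2-\beta^2)$, gives a contradiction.

If $\psi=a\cdot\lambda$ with $a_1>0>a_2$, then $\lambda_1$ is unbounded on every level set. Since $|a_1g'(\psi)|=|\partial_1u|\le\sqrt{n/\lambda_1}$, this forces $g'=0$, again a contradiction.

## 4–CHOICE OF A SUB-σ-FIELD.

### 4.1 DETERMINISTIC REDUCTIONS.

Proposition 2.2.1 adds noise when the non-zero eigenvalues of $A$ differ. We show that a function of $X$ alone cannot do the same work.

**Proposition 4.1.1**

> Let $W$ be a deterministic reduction of a quadratic order. Then the order is defined, up to sign, by a linear form or by the distance to an affine subspace. Moreover, $W$ is almost everywhere a function of that form or distance, evaluated at $X$.

**Proof**

After rescaling we may take $n=1$. Let $f$ be the indicator of an event determined by $W$. Its power is $u=f*\varphi$, where $\varphi$ is the standard normal density.

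*I — The non-zero eigenvalues are equal.*

After an isometry, $q=\sum a_i\theta_i^2$. Suppose that $a_1$ and $a_2$ are positive and different. We have $u=g(q)$, with $g$ smooth and bounded on $(0,\infty)$. Hence
$$a_1\theta_1\partial_2u=a_2\theta_2\partial_1u .$$
For a tempered distribution $v$ one has $\theta_j(v*\varphi)=(x_jv-\partial_jv)*\varphi$, and convolution with $\varphi$ is injective. Therefore
$$(a_1-a_2)\,\partial_1\partial_2f=\partial_2(a_1x_1f)-\partial_1(a_2x_2f).$$

Put $D_jv(x)=v(x+he_j)-v(x)$ and $S_jv(x)=\int_0^hv(x+se_j)\,ds$, so that $S_j\partial_j=D_j$. Applying $S_1S_2$ gives
$$(a_1-a_2)\,D_1D_2f=S_1D_2(a_1x_1f)-S_2D_1(a_2x_2f).$$
On any fixed ball, the right side is uniformly $O(h)$. But $D_1D_2f$ takes integer values, so it vanishes almost everywhere on the ball for all small $h$. Dividing by $h^2$ and letting $h\to0$ gives $\partial_1\partial_2f=0$.

Thus $0=\partial_1\partial_2u=4a_1a_2\theta_1\theta_2\,g''(q)$. The function $g$ is affine and bounded, hence constant. This holds for every event determined by $W$, so the laws $R_\theta$ all coincide, which is excluded.

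*II — The form of $W$.*

If $\partial_ju=0$, then $\partial_jf=0$. This settles the linear case. For $q=\theta_1^2+\dots+\theta_r^2$, it shows that $f$ depends only on the first $r$ coordinates. The average of $f$ over the orthogonal group of these coordinates has the same power as $f$, so it equals $f$ almost everywhere. Apply this to the events $\{W\le w\}$ with $w$ rational. ∎

### 4.2 BOUNDED ACCEPTANCE REGIONS.

The sub-σ-fields that Morel proposes for two-sided hypotheses have bounded acceptance regions. For a deterministic reduction with infinitely many values, this property can replace compatibility.

**Proposition 4.2.1**

> Let $W$ be a reduction. Suppose that, for some $w$, the test $P(W\le w\mid X=\cdot)$ is not negligible and vanishes outside a ball. Then one of the following holds:
>
> i) the order is defined by $|\theta-\theta_0|$ for some $\theta_0$;
>
> ii) the laws $R_\theta$ span a finite-dimensional space. If $W$ is deterministic, it then takes finitely many values almost surely.

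**Proof**

Let $u=g\circ\psi$ be the power of this test. Since the support is bounded,
$$\log u(\theta)=-\tfrac n2|\theta|^2+O(|\theta|)\qquad(|\theta|\to\infty).\tag4$$

*1st case: the order is quadratic.*

The function $u$ is non-increasing along the order, positive, and tends to $0$ at infinity. So every $H_\theta$ is bounded, and the order is defined by $q$ with $A$ positive definite.

Let $e_i$ be unit eigenvectors of $A$, with eigenvalues $a_i$. For each $t$, the points $\theta_0+te_i/\sqrt{a_i}$ belong to one class. By (4), all the $a_i$ are equal, which is i).

*2nd case: the order is not quadratic.*

Then $\psi$ is bounded on $\mathbb R^d$. Fix a real unit vector $e$. The cluster values of $\psi(te)$ as $t\to+\infty$ form an interval of zeros of $g$, hence a single point $c$. Let $k$ be the multiplicity of this zero, and put $h(t)=\psi(te)-c$. By (4),
$$\log|h(t)|\sim-nt^2/(2k)\qquad(t\to+\infty).$$

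Suppose that $\log M_\psi(r)=o(r^2)$. Write $h(t)h(it)h(-t)h(-it)=F(t^2)$. Then $F$ is entire, $\log M_F(r)\le o(r)$, and $F$ tends to $0$ at both ends of the real axis. By Annex II, B, $F=0$. So $h=0$, which contradicts $u>0$.

There are therefore $\delta>0$ and $r_j\to\infty$ with $M_\psi(r_j/2)\ge e^{\delta r_j^2}$. By (3) and Cauchy's inequalities, every adapted power function is a polynomial in $\psi$ of degree at most $n/(2\delta)$. So the laws span a finite-dimensional space.

Finally, disjoint non-negligible events of $X$ have linearly independent power functions. A deterministic $W$ therefore determines only boundedly many such events, which gives the last assertion. ∎

Alternative ii) is needed, since the indicator of the complement of any bounded non-negligible set is a reduction.

## 5–NUMBER OF OBSERVATIONS.

### 5.1 A CONSTRUCTION.

Let $p(\theta)$ be the probability that a single observation falls in a given failure region. The number of failures is a binomial reduction, but it only detects values of $p$ of order $1/n$. We now reach $1/n^2$. The construction combines fast decreasing polynomials, in the manner of [IvaT], with the inversion of Gaussian smoothing by imaginary noise (cf. [Ste.]).

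**Proposition 5.1.1**

> There is a constant $C_d$ with the following property. Let $p$ be any non-constant power function for one observation. Let $0<\varepsilon\le1/324$, $0<\alpha<1/2$ and $n\ge C_d\,\varepsilon^{-1/2}\log(1/\alpha)$.
>
> Then the order defined by $p$ has a binomial reduction based on $n$ observations. A threshold on this reduction separates $\{p\le\varepsilon\}$ from $\{p\ge2\varepsilon\}$ with both error probabilities at most $\alpha$.

**Proof**

The letter $C$ denotes absolute constants, which may change from line to line.

*I — A polynomial.*

The formula $F_k(\sin^2t)=\sin^2(kt)/(k^2\sin^2t)$ defines a polynomial of degree $k-1$. It satisfies $F_k(0)=1$, and $0\le F_k(s)\le\min\{1,1/(k^2s)\}$ on $(0,1]$. Put
$$m=\Big\lfloor\frac1{18\sqrt\varepsilon}\Big\rfloor,\qquad m_j=\lfloor m\,2^{-6j/5}\rfloor,\qquad K=F_m^2\prod_{j\ge1}F_{2^j}^{\,m_j}.$$
The degree of $K$ is at most $2m+m\sum_{j\ge1}2^{-j/5}\le9m$. We have $K(0)=1$, $0\le K\le1$ on $[0,1]$, and $\int_0^1K\le2/m^2$.

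For $s\in(0,1]$, choose $j$ with $2\le2^j\sqrt s<4$. Then $F_{2^j}(s)\le1/4$, so
$$K(s)\le4^{-m_j}\le4\exp(-ms^{3/5}/4).\tag5$$
Markov's inequality gives $|K'|\le81m^2$ on $[0,1]$, hence $K\ge\frac12$ on $[0,2\varepsilon]$.

Put $g(s)=m^2\int_0^sK$. This polynomial is strictly increasing on $[0,1]$, where it takes values in $[0,2]$, and
$$g(2\varepsilon)-g(\varepsilon)\ge m^2\varepsilon/2\ge1/2592.\tag6$$

*II — Growth of $v=g\circ p$.*

Let $f$ be the test with power $p$. Fix $z=x+iy$, and write $p_0=p(x)\in(0,1)$ and $L=e^{iy\cdot N+|y|^2/2}$. By (1),
$$p(z)-p_0=E\big[(f(x+N)-p_0)(L-1)\big].$$
We have $E|f(x+N)-p_0|^{10/9}\le2p_0(1-p_0)$ and $|L-1|\le e^{|y|^2/2}(|y\cdot N|+|y|)$. Hölder's inequality gives
$$|p(z)-p_0|\le C\,\big(p_0(1-p_0)\big)^{9/10}\,|y|\,e^{|y|^2/2}.\tag7$$

Let $J=[p_0/2,1]$, and let $s$ lie on the segment from $p_0$ to $p(z)$. By (7) and Annex II, D,
$$\sinh V_J(s)\le C\,p_0^{2/5}\,|y|\,e^{|y|^2/2}.$$
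Since $\sinh(b+t)\ge be^t$ for $b,t\ge0$, it follows that
$$V_J(s)\le C\,p_0^{2/5}|y|+\tfrac12|y|^2\le\frac{p_0^{3/5}}{144}+C|y|^2 .$$
By (5), $K\le4\exp(-mp_0^{3/5}/8)$ on $J$. Bernstein's inequality then gives
$$|K(s)|\le4\exp\big(-mp_0^{3/5}/16+Cm|y|^2\big).$$

We integrate $m^2K$ along the segment, using (7) and the bound $p_0^{9/10}\exp(-mp_0^{3/5}/16)\le Cm^{-3/2}$. The result is
$$|v(z)-v(x)|\le C\sqrt m\,|y|\,e^{Cm|y|^2}.$$
So $|v(x+iy)|\le C_1e^{C_1m|y|^2}$ for an absolute integer $C_1$.

*III — The reduction.*

Let $n_1=4C_1m$ and
$$f_1(x)=E\,v(x+iN/\sqrt{n_1}).$$
This function is real, by the symmetry of $N$. It is bounded by $C_1Ee^{|N|^2/4}=C_12^{d/2}$.

Let $X'$ be the mean of $n_1$ observations and $N'$ an independent copy of $N$. Then
$$E_\theta f_1(X')=E\,v\big(\theta+(N'+iN)/\sqrt{n_1}\big)=v(\theta).$$
The last equality is the mean value property, since multiplication by a complex number of modulus one preserves the law of $N'+iN$.

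With $\eta=(2C_12^{d/2})^{-1}$, the function $\frac12+\eta f_1$ is a test with power $\frac12+\eta\,g(p)$. Apply it to $\lfloor n/n_1\rfloor$ disjoint blocks of observations and count the rejections. This is the required binomial reduction. The error bound follows from (6) and Hoeffding's inequality. ∎

### 5.2 A MATCHING LOWER BOUND.

Consider two components in series, each of which works when its coordinate is positive. The failure probability is $p(\theta)=1-\Phi(\theta_1)\Phi(\theta_2)$.

**Proposition 5.2.1**

> Let $n(\varepsilon)$ be the least $n$ for which a test whose power depends only on $p$ separates $\{p\le\varepsilon\}$ from $\{p\ge2\varepsilon\}$ with both error probabilities at most $1/3$. There are constants $c_1,c_2>0$ such that, for small $\varepsilon$,
> $$c_1\,\varepsilon^{-1/2}\le n(\varepsilon)\le c_2\,\varepsilon^{-1/2}.$$
> For this order, the exponent 2 in Proposition 3.2.1 cannot be lowered.

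**Proof**

The upper bound is Proposition 5.1.1.

The level curves of $p$ are unbounded and contain no line, so the order is not quadratic. Write $p=g\circ\psi$ and $c=\inf I>-\infty$, so that $g(c)=0$. We claim that $g'(c)\ne0$.

Choose a closed disc $\Delta$ centred at $c$ that contains no other zero of $g$. Put
$$\Omega=\{z\in\mathbb C^2:\ \operatorname{Re}z_j>T,\ |\operatorname{Im}z_j|<2,\ j=1,2\}.$$
For large $T$ we have $|p|<\min_{\partial\Delta}|g|$ on $\Omega$. The connected set $\psi(\Omega)$ then avoids $\partial\Delta$. It contains points arbitrarily close to $c$, so $\psi(\Omega)\subset\Delta$.

As $t\to+\infty$, uniformly for $0\le s\le1$,
$$1-\Phi(t+is)=(1-\Phi(t))\,e^{-ist+s^2/2}\,(1+o(1)).$$
For large $t$ there is thus a point $z_1=t+is$ at which $1-\Phi(z_1)$ is real, negative and small. Choose a real $z_2>T$ with $\Phi(z_2)=1/\Phi(z_1)$.

At $z=(z_1,z_2)\in\Omega$ we have $p(z)=0$, hence $\psi(z)=c$. Moreover
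$$g'(c)\,\partial_2\psi(z)=-\Phi(z_1)\Phi'(z_2)\ne0,$$
which proves the claim.

If $p(\theta)=\varepsilon$ and $p(\theta')=2\varepsilon$, the claim gives $|\psi(\theta)-\psi(\theta')|=O(\varepsilon)$. Proposition 3.2.1 then yields $1/3\le Cn^2\varepsilon$, which is the lower bound. A smaller exponent in that proposition would contradict the upper bound. ∎

Without the constraint on the power, the problem is much easier. By the Neyman–Pearson lemma, $\Phi^{-1}(p)$ is 1-Lipschitz. So the two hypotheses are at distance at least
$$\Phi^{-1}(2\varepsilon)-\Phi^{-1}(\varepsilon)\asymp(\log(1/\varepsilon))^{-1/2}.$$
Choosing the hypothesis nearer to $X$ therefore needs only $O(\log(1/\varepsilon))$ observations.

## ANNEX I.

The next lemma is a form of the theorem on common right factors of entire functions (cf. [EreR]). We prove it because we need local injectivity and a real parameter.

**Lemma 1**

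> Let $E=\ell^\infty(\mathcal T)$, and let $U:\mathbb C^d\to E$ be entire with $U(\bar z)=\overline{U(z)}$. Suppose that one coordinate $u=\ell\circ U$ is non-constant and that $\partial_iu\,\partial_jU=\partial_ju\,\partial_iU$ for all $i,j$.
>
> Then $U=\Gamma\circ\psi$, where $\Gamma:\mathbb C\to E$ is entire and locally injective, and $\psi$ is entire, real on $\mathbb R^d$ and zero at $0$.

**Proof**

Call *arc* an injective holomorphic map $\gamma$ from a disc centred at $0$ into $E$ such that $\ell\circ\gamma$ is non-constant. Its *germ* is taken at $0$, up to a holomorphic change of variable.

*a) If $\gamma(s_k)=\tilde\gamma(\tilde s_k)$ with $0\ne s_k\to0$ and $\tilde s_k\to0$, the two arcs have the same germ.*

Change variables so that $\ell\gamma(s)=c+s^m$ and $\ell\tilde\gamma(s)=c+s^{\tilde m}$. Write $s_k=\tau_k^{\tilde m}$. Along a subsequence, $\tilde s_k=\omega\tau_k^m$ for a fixed root of unity $\omega$. By the identity theorem,
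$$\gamma(\tau^{\tilde m})=\tilde\gamma(\omega\tau^m).$$
On a small punctured disc the left side is $\tilde m$-to-one and the right side is $m$-to-one. So $m=\tilde m$ and $\gamma(s)=\tilde\gamma(\omega s)$.

*b) Near each $z_0$ we have $U=\gamma\circ\pi$, with $\gamma$ an arc, $\pi$ holomorphic and $\pi(z_0)=0$.*

Choose local coordinates $(t,\zeta)\in\mathbb C\times\mathbb C^{d-1}$ centred at $z_0$, with $u(t,0)=u(z_0)+t^m$. Let $e$ be the largest integer such that $U(t,0)=\gamma(t^e)$ with $\gamma$ holomorphic. It divides $m$.

If $\gamma(s)=\gamma(s')$, then $s'=\omega s$ with $\omega^{m/e}=1$. For $\omega\ne1$, the function $\gamma(\omega s)-\gamma(s)$ is not identically zero, by the choice of $e$. Hence $\gamma$ is injective on a small closed disc.

For small $c$ and $\zeta$, the equation $u(t,\zeta)=u(z_0)+c$ has $m$ small roots $t_1,\dots,t_m$. For $\lambda\in E^*$ and $k\ge1$, the sums
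$$\sum_j\lambda\big(U(t_j,\zeta)\big)^k$$
are holomorphic in $(c,\zeta)$, by the residue formula. Where the roots are simple, the hypothesis on the derivatives shows that each term is locally independent of $\zeta$. So the sums do not depend on $\zeta$ at all.

Consequently, for $z$ near $z_0$ and every $\lambda$, the number $\lambda(U(z))$ is one of the numbers $\lambda(U(t,0))$ with $t^m=u(z)-u(z_0)$. A suitable $\lambda$ separates any given finite set of vectors, so $U(z)$ is itself one of these $U(t,0)$.

The map $\pi=\gamma^{-1}\circ U$ is thus defined and continuous near $z_0$. It satisfies $\pi^{m/e}=u-u(z_0)$, so it is holomorphic, by Riemann's extension theorem.

*c) The global factorization.*

Let $S$ be the set of germs of arcs. The maps sending $s$ to the germ of $\gamma(s+\cdot)$ are charts with holomorphic transitions, and a) shows that $S$ is Hausdorff. Evaluation at the centre is a locally injective holomorphic map $S\to E$.

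Let $\Psi(z)$ be the germ of $\gamma(\pi(z)+\cdot)$. By a), it does not depend on the factorization chosen in b). So $\Psi$ is a non-constant holomorphic map from $\mathbb C^d$ into one component of $S$.

Lift $\Psi$ to a map $\psi$ into the universal cover of this component. The cover is not the disc, by Liouville's theorem. It is not the sphere, because evaluation is non-constant. So it is $\mathbb C$, and evaluation lifts to the required $\Gamma$. We normalize $\psi(0)=0$.

Finally, $\gamma(s)\mapsto\overline{\gamma(\bar s)}$ induces an antiholomorphic involution of the component, which sends $\Psi(z)$ to $\Psi(\bar z)$. Its lift fixing $0$ is an antiholomorphic involution of $\mathbb C$, hence has the form $w\mapsto b^2\bar w$ with $|b|=1$. Then $\psi/b$ is real on $\mathbb R^d$. ∎

## ANNEX II.

We collect the classical facts used above.

**A. Phragmén–Lindelöf principle** (cf. [Boa.]). Let $k$ be entire, with $|k|\le C$ on the sides of a sector of opening $\pi/a$. Suppose that $\log M_k(r)\le r^\beta$ along a sequence $r\to\infty$, with $\beta<a$. Then $|k|\le C$ in the sector.

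**B. Two Liouville theorems** (cf. [Boa.]). Let $g$ be a non-constant entire function bounded on a half-line, and let $\beta<1/2$. Then $\log M_g(\rho)\ge\rho^\beta$ for all large $\rho$. For the positive half-line, this is A applied to $g(\zeta^2)$.

An entire function that is bounded on $\mathbb R$ and satisfies $\log M(r)\le o(r)$ is constant.

**C. Pólya's inequality** [Pól.]. There is an absolute $\kappa>0$ such that, for entire $g,h$ on $\mathbb C$ with $h(0)=0$,
$$M_{g\circ h}(r)\ge M_g\big(\kappa M_h(r/2)\big).$$

**D. Intervals and polynomials** (cf. [BorE]). The Green function $V_J\ge0$ of $J=[a,b]$ is given by
$$\cosh V_J(w)=\frac{|w-a|+|w-b|}{b-a}.$$
It vanishes on $J$ and is harmonic elsewhere. For $a<s<b$,
$$\sinh V_J(w)\le\frac{|w-s|}{\sqrt{(s-a)(b-s)}}.$$
Indeed, for $J=[-1,1]$ and $w=\cos(t+iV)$, we have
$$|w-s|^2=(\cos t-s\cosh V)^2+(1-s^2)\sinh^2V.$$

A polynomial $K$ of degree at most $D$ satisfies Bernstein's inequality $|K(w)|\le e^{DV_J(w)}\max_J|K|$. If $0\le K\le1$ on $[0,1]$, it satisfies Markov's inequality $|K'|\le D^2$ there.

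**Lemma 2**

> An even entire function satisfying $|k(\zeta)|\le Ce^{b(|\zeta|-\operatorname{Re}\zeta)}$ for all $\zeta$ is constant.

**Proof**

By evenness, $|k|\le C$ on the whole real axis. Given $\delta>0$, choose $t\in(0,\pi/2)$ with $b(1-\cos t)\le\delta\sin t$. Then $|k(\zeta)e^{i\delta\zeta}|\le C$ on the real axis and on the ray $\arg\zeta=t$.

This ray cuts the upper half-plane into two sectors of opening less than $\pi$. By A, the bound holds in both. Letting $\delta\to0$ gives $|k|\le C$ in the upper half-plane, and by evenness everywhere. So $k$ is constant. ∎

## BIBLIOGRAPHY

[Boa.] R. P. Boas. *Entire functions.* Academic Press, New York, 1954.

[BorE] P. Borwein, T. Erdélyi. *Polynomials and polynomial inequalities.* Springer, New York, 1995.

[EreR] A. Eremenko, L. A. Rubel. The arithmetic of entire functions under composition. *Adv. Math.,* 124, p. 334-354, 1996.

[IvaT] K. G. Ivanov, V. Totik. Fast decreasing polynomials. *Constr. Approx.,* 6, p. 1-20, 1990.

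[Leh.] E. L. Lehmann. *Testing statistical hypotheses (second edition).* Wiley, New York, 1986.

[Lin.] Yu. V. Linnik. *Statistical problems with nuisance parameters.* Amer. Math. Soc., Providence, 1968.

[Mar.] R. Martin. Which statistical hypotheses are afflicted with false confidence? arXiv:2404.16228, 2024.

[Mor.] G. Morel. *Expertises : procédures statistiques d'aide à la décision.* Université de Tours, 1997; arXiv:math/0602611.

[Pal.1] V. P. Palamodov. Test of a multi-dimensional polynomial hypothesis. *Dokl. Akad. Nauk SSSR,* 172, p. 291-293, 1967.

[Pal.2] V. P. Palamodov. On verifiable functions. *Teor. Veroyatnost. i Primenen.,* 13, p. 96-113, 1968.

[Pól.] G. Pólya. On an integral function of an integral function. *J. London Math. Soc.,* 1, p. 12-15, 1926.

[SinX] K. Singh, M. Xie, W. E. Strawderman. Confidence distribution (CD) – distribution estimator of a parameter. *IMS Lecture Notes Monogr. Ser.,* 54, p. 132-150, 2007.

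[Ste.] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods,* 18, p. 4335-4358, 1989.

[VerM] P. Veronese, E. Melilli. Fiducial, confidence and objective Bayesian posterior distributions for a multidimensional parameter. arXiv:1612.01882, 2016.
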